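\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newenvironment{pf}{\par\noindent\textbf{Proof:} }{\hfill$\square$\par\medskip}

\newcommand{\g}{\mathfrak{g}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Lie}{\mathcal{L}}
\newcommand{\lgrad}{\mathfrak{grad}}
\newcommand{\II}{\mathrm{II}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Ric}{Ric}

\title{One Potential for Almost Global Consensus on Compact Lie Groups: All Connected Graphs on Simply Connected Groups without an $E_8$ Factor, and Dense Graphs on Every Connected Group}
\author{Claude}
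\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Agents on a compact connected Lie group $G$ are coupled over a connected undirected graph through the gradient of a potential of their relative errors $g_j^{-1}g_i$. For groups with no simple factor of type $E_8$, it is shown that a single potential gives almost global consensus on every such graph if and only if $G$ is simply connected. For every compact connected $G$ and every $\delta>0$, a single potential, depending on $\delta$, does so on all connected graphs of minimum degree at least $\delta n$, whatever the number $n$ of agents. These potentials are real-analytic polar Morse functions and serve both first and second-order agents. For rational weights and large enough gain, they also give almost global phase locking of agents with different natural velocities. Finally, $G$ is shown to carry a $G$-polar Morse function, in the sense of Seshan, Banavar and Mahindrakar, exactly when it is a product of a torus and copies of $SU(2)$.
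\end{abstract}

\section{Introduction}

The Euclidean Laplacian flow uses only relative positions, and the same rule reaches consensus on every connected network. Seshan, Banavar and Mahindrakar \cite{SBM} carried this rule to Lie groups with a bi-invariant metric. In their framework, each edge stores an energy $V(g_j^{-1}g_i)$ and the agents descend the total energy. They obtained almost global consensus on trees and left two problems. The first is to find the graphs on which consensus is almost global, and in particular to treat complete and dense graphs on arbitrary compact groups. The second is whether their potentials, the $G$-polar Morse functions, always exist. The latter is recorded as open in \cite{KKT}.

On some state spaces one coupling works for all connected graphs. This holds for spheres of dimension at least two \cite{MTG1}, and for simply connected real Stiefel manifolds \cite{MTG2,MB}. Markdahl \cite{Mar} showed that the geodesic and chordal couplings fail on long cycles when the space is not simply connected, and that simple connectivity does not suffice for these couplings. To our knowledge, the only compact groups covered by the positive results are $SU(2)=\mathbb S^3$ and its powers. On the circle \cite{SS} and on $SO(3)$ \cite{TAV}, reshaped potentials handle arbitrary connected graphs, but they depend on a bound for the number of agents.

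Dense graphs have been studied mainly for the sinusoidal coupling on the circle. There, connectivity above $3/4$ suffices \cite{KST}, and a recent preprint \cite{crit} gives the exact threshold as $0.6929\ldots$. Complete graphs on $SO(n)$ are treated in \cite{SS2}.

This paper keeps the protocols of \cite{SBM} and designs the potential. For a compact connected Lie group $G$ and connected undirected graphs, the results are the following.
\begin{enumerate}
\item If $G$ is simply connected and has no factor $E_8$, one potential gives almost global first and second-order consensus for all graphs, weights and gains (Theorem \ref{main}). This covers $SU(n)$, $Sp(n)$, $Spin(n)$ with $n\geq3$, $G_2$, $F_4$, $E_6$, $E_7$ and their products. If $G$ is not simply connected, no such potential exists (Theorem \ref{converse}).
\item For every $G$ and every $\delta>0$, one potential does the same for all graphs of minimum degree at least $\delta n$. More generally, given $k$ and $\gamma>0$, one potential serves all graphs whose normalized Laplacian has at most $k$ eigenvalues below $\gamma$ (Theorem \ref{main} and Corollary \ref{densecor}).
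\item On the same graphs, with rational weights, these potentials give almost global phase locking for arbitrary natural velocities. The gain must exceed a threshold that depends on the graph and the velocities (Theorem \ref{lock}).
\item A $G$-polar Morse function exists if and only if $G$ is a product of a torus and copies of $SU(2)$ (Theorem \ref{gpolar}). For this reason the potentials above retain only two of the four axioms of \cite{SBM}.
\end{enumerate}
Whether the first result extends to simply connected groups with a factor $E_8$ is not settled here.

The proofs average a second variation over a family of vector fields. This idea comes from the theory of unstable harmonic maps \cite{HW,Oh}, and it is used for networks in \cite{MTG2,MB} and for discrete harmonic maps in \cite{Kaj}. Among simple groups with their bi-invariant metrics, the criterion of \cite{HW,Oh} holds only for $SU(n)$ and $Sp(n)$. We show that a more flexible form of it passes from $H$ and $G/H$ to $G$, which reaches the other groups through left-invariant metrics. We then turn this infinitesimal property into an inequality valid for errors of every size. For dense graphs, a weaker infinitesimal property that holds on all compact groups is combined with a contraction towards a few clusters.

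\section{Mathematical Preliminaries}

The letters $c$ and $C$, without subscripts, denote positive constants that may change from line to line.

\subsection{Graph Theoretic Preliminaries}

Throughout, a \emph{graph} is finite, undirected and connected. It has $n\geq2$ vertices and weights $a_{ij}=a_{ji}\geq0$, with $a_{ii}=0$ and $\deg(i)=\sum_ja_{ij}$. For $f\in\mathbb R^n$ put
\[
\mathcal E(f)=\sum_{i<j}a_{ij}(f_i-f_j)^2,\qquad \|f\|^2=\sum_i\deg(i)f_i^2 .
\]
The eigenvalues $0=\nu_1<\nu_2\leq\dots\leq\nu_n$ of $\mathcal E$ relative to $\|\cdot\|^2$ are those of the normalized Laplacian.

\begin{defn}
For an integer $k\geq1$ and $0<\gamma\leq1$, the class $\F(k,\gamma)$ consists of the graphs for which at most $k$ of the $\nu_i$ are smaller than $\gamma$.
\end{defn}

This class contains all complete graphs with equal weights, and all graphs with spectral gap $\nu_2\geq\gamma$.

\begin{lem}\label{dense}
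If $a_{ij}\leq1$ and $\deg(i)\geq\delta n$ for all $i,j$, the graph belongs to $\F(\lceil4/\delta\rceil,1/2)$.
\end{lem}
\begin{pf}
The numbers $1-\nu_i$ are the eigenvalues of the symmetric matrix with entries $a_{ij}/\sqrt{\deg(i)\deg(j)}$. Hence
\[
\sum_i(1-\nu_i)^2=\sum_{i,j}\frac{a_{ij}^2}{\deg(i)\deg(j)}\leq\frac1{\delta n}\sum_{i,j}\frac{a_{ij}}{\deg(i)}=\frac1\delta .
\]
Each $\nu_i<1/2$ contributes more than $1/4$ to this sum.
\end{pf}

\subsection{Geometric and Group Theoretic Preliminaries}

Let $G$ be a compact connected Lie group of dimension $m\geq1$, with identity $e$, Lie algebra $\g$, a fixed bi-invariant metric and Haar probability measure $dg$. We realize $G$ as a closed subgroup of some $O(q)$, so that it is a real algebraic set and inversion is transposition. Fix an orthonormal basis $e_1,\dots,e_m$ of $\g$. Write $|u|=\dist(e,u)$ and $\lgrad_uV=u^{-1}\grad_uV\in\g$.

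The errors of a configuration $(g_1,\dots,g_n)\in G^n$ are $E_{ij}=g_j^{-1}g_i$, so that $|E_{ij}|=\dist(g_i,g_j)$. The configuration is a \emph{consensus} if all the $g_i$ coincide.

The next lemma says that on a graph in $\F(k,\gamma)$, short edges force most agents into at most $k$ clusters. Its proof uses the easy direction of the higher-order Cheeger inequality \cite{LOT}.

\begin{lem}\label{cluster}
For each $\rho>0$ there is a constant $K=K(G,\rho)$ with the following property. For every graph in $\F(k,\gamma)$ and every configuration, there are at most $k$ points $z_l\in G$ such that the set $S=\{i:\dist(g_i,z_l)>5\rho\text{ for all }l\}$ satisfies
\[
\sum_{i\in S}\deg(i)\leq\frac K\gamma\sum_{i<j}a_{ij}|E_{ij}|^2 .
\]
\end{lem}
\begin{pf}
Fix a finite set $Z\subset G$ whose balls of radius $\rho$ cover $G$. For $z\in Z$ define $f^z\in\mathbb R^n$ by
\[
f^z_i=\min\{1,\max\{0,2-\dist(g_i,z)/\rho\}\}.
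\]
Call $z$ \emph{heavy} if $\mathcal E(f^z)<\frac\gamma2\|f^z\|^2$. Choose a maximal set of heavy points $z_l$ with mutual distances at least $4\rho$.

The vectors $f^{z_l}$ are nonzero and have disjoint supports, and an edge meets at most two of these supports. Every nonzero combination $f=\sum_lt_lf^{z_l}$ therefore satisfies
\[
\mathcal E(f)\leq2\sum_lt_l^2\,\mathcal E(f^{z_l})<\gamma\|f\|^2 .
\]
By the min-max principle, there are at most $k$ points $z_l$.

Every heavy point is within $4\rho$ of some $z_l$. So for each $i\in S$ there is a point $z\in Z$, not heavy, with $f_i^z=1$. It follows that
\[
\sum_{i\in S}\deg(i)\leq\sum_{z\text{ not heavy}}\|f^z\|^2\leq\frac2\gamma\sum_{z\in Z}\mathcal E(f^z)\leq\frac{2|Z|}{\gamma\rho^2}\sum_{i<j}a_{ij}|E_{ij}|^2 .
\]
\end{pf}

\subsection{Morse Theoretic Preliminaries}

\begin{defn}
A function $f$ on $G$ is \textbf{symmetric} if $f(u^{-1})=f(u)$ for all $u$. A \textbf{potential} is a smooth symmetric function $V$ such that $V(e)=0$, $V>0$ elsewhere, and $\Hess_eV$ is positive definite. It is \textbf{polar Morse} if all its critical points are nondegenerate and $e$ is its only local minimum.
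\end{defn}

For a graph and a symmetric function $f$, the total energy is
\[
f_T(g_1,\dots,g_n)=\sum_{i<j}a_{ij}f(E_{ij}).
\]
It is unchanged when all agents undergo the same left translation. It therefore descends to a function $\bar f_T$ on $G^n/G$, which we identify with $G^{n-1}$ by setting $g_1=e$.

\begin{lem}\label{generic}
Every potential is a $C^2$ limit of real-analytic potentials $V$ such that $\bar V_T$ is a Morse function for every graph with rational weights.
\end{lem}
\begin{pf}
Fix a graph. Let $P$ be the space of transposition-invariant polynomials on $\mathbb R^{q\times q}$ of degree at most $d$, where $d$ is at least four times the number of edges. We claim that the set of $f\in P$ for which $\bar f_T$ is not Morse has empty interior. Several edges may have the same error, so we give a direct argument in place of transversality.

Suppose that the claim fails. The pairs $(f,x)$ such that $x$ is a degenerate critical point of $\bar f_T$ form a semialgebraic set. A semialgebraic surjection has a semialgebraic section, and a semialgebraic map on an open set is $C^2$ on a dense open subset \cite{vdD}. Hence on some nonempty open subset of $P$ there is a $C^2$ choice $x(f)$ of a degenerate critical point. By restricting to the open set where the Hessian at $x(f)$ has its largest rank, we may assume that this rank is constant.

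Fix such an $f$ and let $x=x(f)$. Let $\Sigma\subset G$ consist of the errors of $x$ along the edges and their inverses. Using the Frobenius norm, put
\[
h(u)=\prod_{s\in\Sigma}\|u-s\|_F^2 .
\]
Then $h\in P$, and each point of $\Sigma$ is a nondegenerate minimum of $h$. The errors along a spanning tree give a diffeomorphism from $G^n/G$ to $G^{n-1}$. So $x$ is a critical point of $\bar h_T$, with a positive definite Hessian $B$.

Work in local coordinates. Let $H$ and $T$ be the second and third derivatives of $\bar f_T$ at $x$. Put $x(t)=x(f+th)$ and $y=\dot x(0)$. Differentiating $d(\bar f_T+t\bar h_T)_{x(t)}=0$ once at $t=0$ gives $Hy=0$. Differentiating twice and pairing with $y$ gives
\begin{equation}\label{g1}
T(y,y,y)+2B(y,y)=0 .
\end{equation}
The Hessians along $x(t)$ have constant rank, so each $z\in\ker H$ extends to a $C^1$ curve of null vectors. Differentiating along this curve gives
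\begin{equation}\label{g2}
T(y,z,z)+B(z,z)=0\qquad(z\in\ker H).
\end{equation}
Taking $z=y$ in \eqref{g2} and comparing with \eqref{g1}, we get $B(y,y)=0$, so $y=0$. Now \eqref{g2} forces $\ker H=0$. This contradicts degeneracy and proves the claim.

Consider the Fr\'echet space of entire functions on $\mathbb C^{q\times q}$ that are transposition-invariant and real on real matrices. Polynomials are dense in it. By the claim, the functions $f$ with $\bar f_T$ Morse form a dense open subset for each graph. There are countably many graphs with rational weights, so by Baire's theorem a dense set of functions works for all of them. Their restrictions to $G$ are $C^2$ dense among smooth symmetric functions, by polynomial approximation. Finally, a symmetric function has $df_e=0$. So if $f$ is $C^2$ close to a potential, then $f-f(e)$ is a potential.
\end{pf}

\section{The Existence of $G$-polar Morse Functions}

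In \cite{SBM}, a function $V$ is called \textbf{$G$-polar Morse} when four axioms hold:
\begin{enumerate}
\item $V$ is polar Morse with its minimum at $e$;
\item $V$ is symmetric;
\item the critical points of $V$ form a discrete subgroup;
\item $\Ad_u\lgrad_uV=\lgrad_uV$ for all $u\in G$.
\end{enumerate}

\begin{thm}\label{gpolar}
A compact connected Lie group carries a $G$-polar Morse function if and only if it is isomorphic to $(\mathbb S^1)^l\times SU(2)^s$ for some $l,s\geq0$.
\end{thm}
\begin{pf}
On such a product, $\sum_i(1-\cos\theta_i)+\sum_j(2-\operatorname{tr}u_j)$ satisfies the axioms. Its critical set is $\{\pm1\}^{l+s}$.

Conversely, let $V$ satisfy the axioms, and write $\zeta=\lgrad_uV$. For $v\in\g$,
\[
\frac d{dt}\Big|_{t=0}V(e^{tv}ue^{-tv})=\langle\Ad_u\zeta-\zeta,v\rangle=0 .
\]
So $V$ is invariant under conjugation. Conjugacy classes are connected and critical points are isolated, so every critical point is central. If $u^2=e$, symmetry gives $V(ue^{tv})=V(e^{-tv}u)$, and hence $\Ad_u\zeta=-\zeta$. Together with the fourth axiom this gives $\zeta=0$. Thus every involution of $G$ is central.

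Let $\Lambda$ be the lattice of homomorphisms from $\mathbb S^1$ to a maximal torus. Since $\lambda(-1)$ is central, $\langle\alpha,\lambda\rangle$ is even for every root $\alpha$ and every $\lambda\in\Lambda$. The two Cartan integers of non-proportional roots are then even, and their product is at most $3$, so they vanish. Hence the roots are $\pm\alpha_1,\dots,\pm\alpha_s$, with the $\alpha_j$ mutually orthogonal. The projection $\lambda\mapsto\sum_j\frac12\langle\alpha_j,\lambda\rangle\alpha_j^\vee$ splits $\Lambda$ as $\Lambda_0\oplus\bigoplus_j\mathbb Z\alpha_j^\vee$, where all roots vanish on $\Lambda_0$. This is the root datum of $(\mathbb S^1)^l\times SU(2)^s$.
\end{pf}

In particular, the trace functions proposed in \cite{SBM} are not $G$-polar Morse on $SO(n)$ for $n\geq3$ or on $U(n)$ for $n\geq2$. On $SO(3)$, for instance, every half-turn is a critical point. From here on, only the first two axioms are imposed.

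\section{The Notion of a Contracting Family}

For a function $f$ on $G$, write $\tilde f(g,h)=f(g^{-1}h)$. For a smooth vector field $X(g)=g\,\xi(g)$, let $\hat X(g,h)=(X(g),X(h))$. When two agents both move along $X$, their error $u=g^{-1}h$ obeys
\begin{equation}\label{error}
u^{-1}\dot u=\xi(h)-\Ad_{u^{-1}}\xi(g).
\end{equation}
Given a finite family $\X$ of smooth vector fields, define
\begin{align*}
\D f(u)&=\sum_{X\in\X}\int_G(\hat X^2\tilde f)(g,gu)\,dg,\\
\Gamma f(u)&=\sum_{X\in\X}\int_G\big((\hat X\tilde f)(g,gu)\big)^2\,dg .
\end{align*}
The operator $\D$ is a second-order differential operator on $G$. Exchanging the two agents shows that it commutes with inversion. The chain rule gives
\begin{equation}\label{chain}
\D(\varphi\circ f)=\varphi'(f)\,\D f+\varphi''(f)\,\Gamma f .
\end{equation}
The velocity and the acceleration of $u$ along $\hat X$ vanish when $g=h$, so both are $O(|u|)$. Together with \eqref{error}, this gives
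\begin{equation}\label{bounds}
|\hat X\tilde f|\leq C\|\xi\|_{C^1}|u|\,|df_u|,\qquad
|\D f(u)|\leq C\big(|u|\,|df_u|+|u|^2|\Hess_uf|\big).
\end{equation}
The first constant depends only on $G$, and the second also on $\X$.

Near the diagonal, use the coordinates $(g,v)$ with $h=g\exp v$. By \eqref{error},
\[
\dot v=A_X(g)v+O(|v|^2),\qquad A_X(g)v=d\xi_g(gv)+[v,\xi(g)].
\]
Dropping the remainder gives the flow induced by $X$ on $TG=G\times\g$. The corresponding operator on functions on $\g\setminus\{0\}$ is
\begin{equation}\label{D0}
\D_0F(v)=\sum_{X\in\X}\int_G\Big(d^2F_v(A_Xv,A_Xv)+dF_v\big(A_X^2v+(XA_X)v\big)\Big)\,dg .
\end{equation}
Here $XA_X$ is the derivative of the matrix function $A_X$ along $X$. If $F$ is smooth on $\g\setminus\{0\}$ and homogeneous of degree $p$, then so is $\D_0F$, and
\begin{equation}\label{linear}
\D(F\circ\log)(\exp v)=\D_0F(v)+O(|v|^{p+1}).
\end{equation}

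\begin{defn}
A \textbf{gauge} of degree $p>0$ is a smooth, positive, even function on $\g\setminus\{0\}$ that is homogeneous of degree $p$. It is extended by $F(0)=0$. The family $\X$ \textbf{contracts} the gauge $F$ if $\D_0F<0$ on $\g\setminus\{0\}$.
\end{defn}

In probabilistic terms, $\D$ generates the relative motion of two points in a stochastic flow. Homogeneous Lyapunov functions for such motions go back to Baxendale and Stroock \cite{BS}. No probability is needed below.

\begin{lem}\label{glue}
Suppose that some family contracts a gauge $F$ of degree $p$. Then there are a family $\X$ and a symmetric function $U$, smooth and positive on $G\setminus\{e\}$ and equal to $F\circ\log$ near $e$, such that
\[
\D U(u)\leq-c|u|^p\qquad\text{for all }u\neq e .
\]
\end{lem}
\begin{pf}
Enlarge the family by small multiples of the fields with $\xi=\phi\,e_a$, where $\phi$ is the constant $1$ or a matrix entry. If the multiples are small enough, $F$ is still contracted. For $u\neq e$, some linear combination of these functions $\phi$ vanishes at $e$ and equals $1$ at $u$. By \eqref{error}, the velocities $\dot u$ at the pair $(e,u)$ then span $T_uG$. By continuity of the integrand,
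\begin{equation}\label{elliptic}
\Gamma f(u)>0\quad\text{whenever }u\neq e\text{ and }df_u\neq0 .
\end{equation}

Put $U_0=F\circ\log$ on a small ball around $e$. By \eqref{linear}, we may assume that $\D U_0\leq-c|u|^p$ on the punctured ball. Choose $s>0$ such that $\{U_0\leq3s\}$ is a compact subset of the ball. Let $\varphi$ be smooth, concave and nondecreasing, with $\varphi(t)=t$ for $t\leq2s$ and $\varphi$ constant for $t\geq3s$. Extend $U_1=\varphi(U_0)$ to $G$ by that constant. By \eqref{chain}, $\D U_1\leq0$ on $G\setminus\{e\}$.

Let $B=\{U_0<2s\}$. There is a smooth function $f$ on $G$ with no critical point outside $B$. To obtain one, take a Morse function and move its finitely many critical points into $B$ by a diffeomorphism. By \eqref{chain} and \eqref{elliptic}, for large $\lambda$,
\[
\D(-e^{\lambda f})=-e^{\lambda f}(\lambda^2\,\Gamma f+\lambda\,\D f)<0\quad\text{on the compact set }G\setminus B .
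\]
Symmetrize $-e^{\lambda f}$, and multiply it by a symmetric cutoff that vanishes on $\{U_0\leq s\}$ and equals $1$ near $G\setminus B$. The resulting function $W$ still has $\D W<0$ on $G\setminus B$.

Take $U=U_1+\varepsilon W$. On $\{U_0\leq s\}$ we have $U=U_0$. On the compact set $\{s\leq U_0\leq2s\}$ we have $\D U_1<0$, so $\D U<0$ there for small $\varepsilon>0$. On $G\setminus B$ we have $\D U\leq\varepsilon\D W<0$. For small $\varepsilon$, the function $U$ is also positive away from $e$.
\end{pf}

\section{Group Theoretic Constructions of Contracting Families}

\subsection{Degree one half on every group}

\begin{lem}\label{half}
On every compact connected Lie group, some family contracts a gauge of degree $1/2$.
\end{lem}
\begin{pf}
Let $F=\sum_aq_a^{1/4}$, where $q_a(v)=v_a^2+\eta|v|^2$. We first show that, for small $\eta>0$,
\begin{equation}\label{model}
\sum_bv_b^2\,\partial_b^2F<0\quad\text{on the unit sphere of }\g .
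\end{equation}
For a diagonal form $Q=\sum_bc_bv_b^2$ with $c_b>0$, differentiation gives
\[
\sum_bv_b^2\,\partial_b^2Q^{1/4}=Q^{1/4}\Big(\frac12-\frac34\sum_bt_b^2\Big),\qquad t_b=\frac{c_bv_b^2}Q .
\]
Apply this to $Q=q_a$ with $|v|=1$. If $v_a^2\geq9\eta$, then $t_a\geq9/10$ and the bracket is at most $-1/10$. Otherwise the whole expression is at most $\frac12(10\eta)^{1/4}$. Some index has $v_a^2\geq1/m$. For $9\eta\leq1/m$, the left side of \eqref{model} is therefore at most $-\frac1{10}m^{-1/4}+\frac m2(10\eta)^{1/4}$. This is negative for small $\eta$, which we now fix.

Let $x_1,\dots,x_m$ be exponential coordinates near $e$, and put $\theta_a(g,v)=(dx_a)_g(gv)$. Let $\beta$ be a smooth function supported in the chart, with $\int\beta^2\,dg=1$. Take the $2m$ fields given by
\[
\xi=\lambda^{-1}\beta\cos(\lambda x_a)\,e_a,\qquad \xi=\lambda^{-1}\beta\sin(\lambda x_a)\,e_a .
\]
For the first of these and $|v|=1$, we have, up to errors $O(1/\lambda)$,
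\begin{align*}
A_Xv&=-\beta\sin(\lambda x_a)\,\theta_a(g,v)\,e_a,\\
A_X^2v+(XA_X)v&=\beta^2\big(\sin^2(\lambda x_a)-\cos^2(\lambda x_a)\big)\,\theta_a(g,v)\,\theta_a(g,e_a)\,e_a .
\end{align*}
For the second field, $-\sin$ becomes $\cos$ in the first line, and the second line changes sign. So the first-order terms in \eqref{D0} cancel in the limit, and
\[
\lim_{\lambda\to\infty}\D_0F(v)=\sum_a\Big(\int_G\beta^2\,\theta_a(g,v)^2\,dg\Big)\,\partial_a^2F(v)
\]
uniformly on the unit sphere. Since $\theta_a(e,v)=v_a$, this limit is negative by \eqref{model} once the support of $\beta$ is close enough to $e$. Fix such a $\beta$, and then take $\lambda$ large.
\end{pf}

\subsection{Quadratic gauges on simply connected groups}

Let $M=G/H$ be a homogeneous space. For a finite family $\X$ of vector fields on $M$ and an invariant symmetric $2$-tensor $\mu$, put
\[
Q\mu=\sum_{X\in\X}\int_Gg^*(\Lie_X\Lie_X\mu)\,dg ,
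\]
where $\Lie_X$ is the Lie derivative. Call $M$ \textbf{quadratically contracting} if $Q\mu$ is negative definite for some family and some invariant Riemannian metric $\mu$. A group is regarded as homogeneous under its left translations. In that case $Q\mu(v,v)=\D_0F(v)$ for the gauge $F(v)=\mu(v,v)$.

\begin{lem}\label{extension}
Let $H$ be a closed connected subgroup of $G$. If $H$ and $G/H$ are quadratically contracting, then so is $G$.
\end{lem}
\begin{pf}
Let $\pi:G\to G/H$ be the projection, and let $\bar\mu$ and $\mu_H$ be the given metrics on $G/H$ and $H$. We identify left-invariant tensors on $G$ with forms on $\g$. Put $\mu_1=\pi^*\bar\mu$, and let $\mu_2$ be any left-invariant metric on $G$ that restricts to $\mu_H$ on the Lie algebra $\mathfrak h$ of $H$.

Lift the given fields on $G/H$ to $\pi$-related fields on $G$, and call the resulting operator $Q_1$. Since $\pi$ is equivariant, $Q_1\mu_1$ is the pullback of a negative definite form on $\g/\mathfrak h$. So $Q_1\mu_1\leq0$, with kernel exactly $\mathfrak h$.

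Next choose a smooth local section $s$ of $\pi$, and a nonzero smooth function $\chi$ with compact support in its domain. For each of the given fields $Z$ on $H$, define a field $Z'$ on $G$ by
\[
Z'(s(b)h)=\chi(b)\,s(b)Z(h)\qquad(h\in H),
\]
extended by zero. Call the resulting operator $Q_2$. These fields are tangent to the fibres of $\pi$, so $Q_2\mu_1=0$. The map $h\mapsto s(b)h$ is an isometry from $(H,\mu_H)$ onto the fibre over $b$ with the metric $\mu_2$. Hence, for $v\in\mathfrak h$ and $g=s(b)h$,
\[
(\Lie_{Z'}\Lie_{Z'}\mu_2)_g(gv,gv)=\chi(b)^2\,(\Lie_Z\Lie_Z\mu_H)_h(hv,hv).
\]
Summing over $Z$ and integrating with $dg=db\,dh$ shows that $Q_2\mu_2$ is negative definite on $\mathfrak h$.

Multiply the fields $Z'$ by $\sqrt t$ and join the two families. The operator becomes $Q=Q_1+tQ_2$. Fix $t$ so large that $Q\mu_2$ is negative definite on $\mathfrak h$. For $\varepsilon>0$, the form $\mu_1+\varepsilon\mu_2$ is a metric, and
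\[
Q(\mu_1+\varepsilon\mu_2)=Q_1\mu_1+\varepsilon\,Q\mu_2 .
\]
Consider this expression on the unit sphere of $\g$. In a neighborhood of $\mathfrak h$, the first term is nonpositive and the second is negative. Outside that neighborhood, the first term is bounded above by a negative constant. So the sum is negative definite for small $\varepsilon$.
\end{pf}

The quotients will be handled by the criterion of Howard and Wei \cite{HW} and Ohnita \cite{Oh}. We include the short computation.

\begin{lem}\label{orbit}
Let $M$ be an $N$-dimensional orbit in the unit sphere of an orthogonal representation of $G$, with the induced metric $\mu$. If $M$ is minimal in the sphere and $\Ric>\frac N2\mu$, then $M$ is quadratically contracting.
\end{lem}
\begin{pf}
Let $w$ run over an orthonormal basis of the representation space. Put $f_w(x)=\langle w,x\rangle$ and $X_w=\grad f_w$. Then $\Lie_{X_w}\mu=2\Hess f_w=2\langle w,\II\rangle$, where $\II$ is the Euclidean second fundamental form. Therefore
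\[
(\Lie_{X_w}\Lie_{X_w}\mu)(v,v)=2(\nabla_{X_w}\Hess f_w)(v,v)+4|\nabla_vX_w|^2 .
\]
The sum over $w$ does not depend on the basis. At a given point $x$, choose a basis made of tangent vectors $b_1,\dots,b_N$ and normal vectors. The tangent vectors contribute $-2\sum_i\langle\II(v,v),\II(b_i,b_i)\rangle$, and the normal vectors contribute $4\sum_i|\II(v,b_i)|^2$.

Minimality means that $\sum_i\II(b_i,b_i)=-Nx$, so $\sum_i\langle\II(v,v),\II(b_i,b_i)\rangle=N|v|^2$. The Gauss equation then gives $\sum_i|\II(v,b_i)|^2=N|v|^2-\Ric(v,v)$. Hence
\[
\sum_w\Lie_{X_w}\Lie_{X_w}\mu=2N\mu-4\Ric<0 .
\]
This tensor is already invariant, so it equals $Q\mu$.
\end{pf}

\begin{thm}\label{quadratic}
Every simply connected compact Lie group with no simple factor of type $E_8$ is quadratically contracting.
\end{thm}
\begin{pf}
We use the following orbits. All the groups are compact and simply connected. For the stabilizers in the exceptional cases, see \cite{Yok}.
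\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$G$ & Representation & Stabilizer $H$ & Orbit $G/H$\\
\hline
$SU(l)$, $l\geq2$ & $\mathbb C^l$ & $SU(l-1)$ & $\mathbb S^{2l-1}$\\
$Sp(l)$, $l\geq1$ & $\mathbb H^l$ & $Sp(l-1)$ & $\mathbb S^{4l-1}$\\
$Spin(l)$, $l\geq4$ & $\mathbb R^l$ & $Spin(l-1)$ & $\mathbb S^{l-1}$\\
$G_2$ & $\mathbb R^7$ & $SU(3)$ & $\mathbb S^6$\\
$F_4$ & $\mathbb R^{26}$ & $Spin(9)$ & symmetric, $N=16$\\
$E_6$ & $\mathbb C^{27}$ & $F_4$ & symmetric, $N=26$\\
$E_7$ & $\mathbb C^{56}$ & $E_6$ & circle bundle, $N=55$\\
\hline
\end{tabular}
\end{center}
We check that Lemma \ref{orbit} applies in each row.

\emph{The spheres.} Here $N\geq3$, so the Einstein constant $N-1$ exceeds $N/2$.

\emph{The two symmetric spaces.} These cases appear in \cite{HW,Oh}. Both spaces are irreducible, so $\mu$ is $t$ times the metric defined by the negative Killing form, for some $t>0$. The latter metric has Einstein constant $1/2$. Its Laplacian acts on the coordinate functions by $-\kappa$, where $\kappa$ is the Casimir eigenvalue of the representation, normalized to be $1$ on the adjoint representation. Thus $\Delta_\mu x=-(\kappa/t)x$. It follows that the orbit is minimal in the sphere, that $\kappa/t=N$, and that $\Ric=\frac N{2\kappa}\mu$. The values are $\kappa=2/3$ for $F_4$ and $\kappa=13/18$ for $E_6$. Both are less than $1$.

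\emph{The space $E_7/E_6$.} This is the orbit $M$ of a unit highest weight vector. It is the preimage, under the Hopf map $\mathbb S^{111}\to\mathbb{CP}^{55}$, of the irreducible Hermitian symmetric space $M'=E_7/(E_6\cdot U(1))$ of complex dimension $27$. The cone over $M$ is a complex submanifold away from the origin, so $M$ is minimal in the sphere.

Give $\mathbb{CP}^{55}$ the quotient metric, of holomorphic sectional curvature $4$. The induced metric on $M'$ is K\"ahler--Einstein, by irreducibility. If the anticanonical bundle of $M'$ is $\mathcal O(s)$, its Einstein constant is $2s$, because the Ricci form represents $2\pi$ times the first Chern class. To find $s$, let $\varpi$ be the highest weight and give the roots squared length $2$. The $27$ roots of the tangent space each have inner product $1$ with $\varpi$, their sum is $s\varpi$, and $\langle\varpi,\varpi\rangle=3/2$. So $s=18$, and the Einstein constant is $36$.

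The manifold $M$ is Sasakian over $M'$. For a Sasakian manifold over a K\"ahler base of complex dimension $d$, the Ricci tensor equals $2d$ on the unit fibre direction, has no mixed terms, and equals that of the base minus $2\mu$ on horizontal vectors \cite{BG}. Its eigenvalues on $M$ are therefore $54$ and $34$. Both exceed $55/2$.

The first row shows that $SU(2)=Sp(1)=Spin(3)$ is quadratically contracting. Induction with Lemma \ref{extension} then covers every group in the table, and these include all the simply connected simple groups except $E_8$. A simply connected compact group is a product of simple ones. The product case follows from Lemma \ref{extension}, with $H$ a direct factor.
\end{pf}

\section{Consensus on Lie Groups}

\subsection{The protocol}

Let $v_i=g_i^{-1}\dot g_i$ and $k_P,k_D>0$. The first and second-order protocols of \cite{SBM} are
\begin{align}
v_i&=-k_P\sum_ja_{ij}\,\lgrad_{E_{ij}}V,\label{first}\\
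\dot v_i&=-k_P\sum_ja_{ij}\,\lgrad_{E_{ij}}V-k_Dv_i .\label{second}
\end{align}
For a bi-invariant metric, $\dot v_i$ is the covariant acceleration translated to $\g$. Since $V$ is symmetric, the sum in both equations is the left-translated gradient of $V_T$ with respect to $g_i$. The equilibria are thus the critical points of $V_T$, with zero velocities.

We say that $V$ gives \textbf{almost global consensus} on a graph if the following holds for both protocols and all $k_P,k_D>0$. The set of consensus equilibria is locally exponentially stable, and every trajectory that starts outside a set of measure zero converges to a consensus equilibrium.

\begin{thm}\label{main}
Let $G$ be a compact connected Lie group and $\F$ a class of connected weighted graphs. Assume one of the following:
\begin{itemize}
\item[(A)] $G$ is simply connected with no simple factor of type $E_8$, and $\F$ is the class of all connected weighted graphs;
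\item[(B)] $G$ is arbitrary, and $\F=\F(k,\gamma)$ for some $k$ and $\gamma$.
\end{itemize}
Then there is one real-analytic polar Morse potential that gives almost global consensus on every graph in $\F$.
\end{thm}

The proof takes the next two subsections. By Lemma \ref{dense}, case (B) has the following consequence.

\begin{cor}\label{densecor}
For every compact connected Lie group and every $\delta>0$, one real-analytic polar Morse potential gives almost global consensus on all connected graphs, of any size $n$, with weights at most $1$ and $\min_i\deg(i)\geq\delta n$.
\end{cor}

\subsection{Equilibrium Analysis}

Both cases rest on one inequality.

\begin{lem}\label{key}
Under (A) or (B), there are a potential $V$, a family $\X$ and constants $c,C>0$ with the following property. For every graph in $\F$ and every configuration, some vector field $Y$ with $\|Y\|_{C^1}\leq C$ satisfies
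\begin{equation}\label{keyineq}
\sum_{i<j}a_{ij}\Big(\D V(E_{ij})+(\hat Y\tilde V)(g_j,g_i)\Big)\leq-c\sum_{i<j}a_{ij}|E_{ij}|^2 .
\end{equation}
\end{lem}
\begin{pf}
In case (A), apply Lemma \ref{glue} to the quadratic gauge of Theorem \ref{quadratic}. The function $U$ is then smooth at $e$ and is a potential. Take $V=U$ and $Y=0$.

In case (B), take $F$, $U$ and $\X$ from Lemmas \ref{half} and \ref{glue}, with $p=1/2$. Fix $\rho_0>0$, smaller than the injectivity radius, such that $U=F\circ\log$ for $|u|\leq\rho_0$. Now $U$ has a cusp at $e$. Smoothing the cusp can spoil the sign of $\D U$ on short edges, and the field $Y$ will compensate for this.

\emph{Step 1: smoothing the cusp.} Choose $b>0$ such that $b|v|^2\leq F(v)$ for $|v|\leq1$. Let $\chi$ be smooth and nondecreasing, equal to $0$ near $0$ and to $1$ on $[1,\infty)$. Put
\[
F_1(v)=(1-\chi(|v|))\,b|v|^2+\chi(|v|)F(v).
\]
Then $(dF_1)_v(v)\geq\frac b2|v|^2$ for $|v|\leq1$. For $0<r<\rho_0$, define a potential by $V_r(\exp v)=\sqrt r\,F_1(v/r)$ for $|v|\leq r$, and $V_r=U$ elsewhere. Put
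\[
\sigma_r(u)=\min\{r^{-3/2}|u|^2,\ |u|^{1/2}\}.
\]
By scaling, Lemma \ref{glue} and \eqref{bounds}, there are $c_0,C_0>0$, independent of $r$, such that
\begin{align}
|u|\,|dV_r|+|u|^2|\Hess V_r|+|\D V_r|&\leq C_0\sigma_r&&\text{on }G,\label{e1}\\
\D V_r&\leq-c_0\sigma_r&&\text{for }|u|\geq r,\label{e2}\\
\langle\lgrad_uV_r,\log u\rangle&\geq c_0\sigma_r&&\text{for }|u|\leq\rho_0 .\label{e3}
\end{align}

\emph{Step 2: a field that contracts near one point and hardly expands anywhere.} Let $0<\varepsilon<\rho_0$. Since $\int_0^\varepsilon ds/s$ diverges, there are $R\in(0,\varepsilon)$ and a smooth function $\psi:[0,\infty)\to[0,1]$ with
\[
\psi=1\text{ on }[0,R],\qquad\psi=0\text{ on }[\varepsilon,\infty),\qquad|s\psi'(s)|\leq\varepsilon .
\]
For $z\in G$, define $Y_z(g)=g\,\xi(g)$ by $\xi(z\exp x)=-\psi(|x|)x$ for $|x|\leq\varepsilon$, and $\xi=0$ elsewhere. The left-translated derivative of $\log$ at $\exp x$ is $I+O(|x|)$. So, with constants depending only on $G$ and $\rho_0$,
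\[
|\xi|\leq\varepsilon,\qquad d\xi_g(gv)=-\psi(\dist(z,g))\,v+O(\varepsilon|v|).
\]

Let $h=gu$, where $u=\exp v$ and $|v|\leq\rho_0$. Integrating along $g\exp(tv)$ and using \eqref{error}, we find that under $\hat Y_z$
\[
u^{-1}\dot u=-\bar\psi\,v+O(\varepsilon|v|),\qquad\bar\psi=\int_0^1\psi\big(\dist(z,g\exp tv)\big)\,dt\in[0,1].
\]
For $|u|>\rho_0$ we simply have $|\dot u|\leq2\varepsilon\leq2\varepsilon|u|/\rho_0$. By \eqref{e1} and \eqref{e3}, there is $C_1$, independent of $r$, $\varepsilon$ and $z$, such that
\begin{equation}\label{y1}
(\hat Y_z\tilde V_r)(g,h)\leq C_1\varepsilon\,\sigma_r(u)\qquad\text{for all }g,h .
\end{equation}
If $|u|\leq R/2$ and one of $g,h$ is within $R/2$ of $z$, then $\bar\psi=1$, and the bound improves to
\begin{equation}\label{y2}
(\hat Y_z\tilde V_r)(g,h)\leq(C_1\varepsilon-c_0)\,\sigma_r(u).
\end{equation}

\emph{Step 3: summing over the edges.} Put $\tau=(C_0+c_0)/c_0$. Fix $\varepsilon$ with $k\tau C_1\varepsilon\leq c_0/2$. This fixes $R$. Let $K$ be the constant of Lemma \ref{cluster} for $\rho=R/10$, and let $r\leq R/2$.

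Given a graph in $\F(k,\gamma)$ and a configuration, take the points $z_l$ and the set $S$ of Lemma \ref{cluster}. Put $Y=\tau\sum_lY_{z_l}$. Its $C^1$ norm is bounded independently of the graph and the configuration. For an edge with error $u=E_{ij}$, consider
\[
J_{ij}=\D V_r(u)+(\hat Y\tilde V_r)(g_j,g_i).
\]
There are three cases.
\begin{itemize}
\item If $|u|\geq r$, then \eqref{e2} and \eqref{y1} give $J_{ij}\leq-\frac{c_0}2\sigma_r(u)$.
\item If $|u|<r$ and an endpoint lies outside $S$, then \eqref{y2} applies to some $z_l$. Hence $J_{ij}\leq(C_0-\tau c_0+\frac{c_0}2)\sigma_r(u)=-\frac{c_0}2\sigma_r(u)$.
\item If $|u|<r$ and both endpoints lie in $S$, then $\sigma_r(u)\leq\sqrt r$. So \eqref{e1} and \eqref{y1} give $J_{ij}\leq-\frac{c_0}2\sigma_r(u)+(C_0+c_0)\sqrt r$.
\end{itemize}
Let $d_G$ be the diameter of $G$. Then $\sigma_r(u)\geq d_G^{-3/2}|u|^2$, and Lemma \ref{cluster} yields
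\[
\sum_{i<j}a_{ij}J_{ij}\leq\Big(-\frac{c_0}{2d_G^{3/2}}+\frac{(C_0+c_0)K\sqrt r}\gamma\Big)\sum_{i<j}a_{ij}|E_{ij}|^2 .
\]
None of $c_0$, $C_0$ and $K$ depends on $r$, on the graph or on the configuration. Fix $r$ so small that the bracket is negative, and take $V=V_r$.
\end{pf}

\begin{lem}\label{landscape}
Under (A) or (B), there is a real-analytic polar Morse potential $V$ such that:
\begin{enumerate}
\item for every graph in $\F$, the Hessian of $V_T$ has a negative eigenvalue at each critical point that is not a consensus;
\item for every graph with rational weights, $\bar V_T$ is a Morse function.
\end{enumerate}
\end{lem}
\begin{pf}
A smooth symmetric function $f$ has $df_e=0$. So \eqref{bounds} gives $|\D f|+|\hat Y\tilde f|\leq C\|f\|_{C^2}|u|^2$ for all the fields $Y$ of Lemma \ref{key}. Hence \eqref{keyineq}, with $c/2$ in place of $c$, holds for all potentials in a $C^2$ neighborhood that does not depend on the graph. By Lemma \ref{generic}, this neighborhood contains a real-analytic potential $V$ with the second property.

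Let $(g_1,\dots,g_n)$ be a critical point of $V_T$ with positive semidefinite Hessian. Moving all agents along $Y$ does not change $V_T$ to first order, so
\[
\sum_{i<j}a_{ij}(\hat Y\tilde V)(g_j,g_i)=0 .
\]
Each translate $(gg_1,\dots,gg_n)$ is also a critical point with positive semidefinite Hessian. Moving its agents along the flow of $X\in\X$ gives
\[
\sum_{i<j}a_{ij}(\hat X^2\tilde V)(gg_j,gg_i)\geq0 .
\]
Sum over $X$ and integrate over $g$. By invariance of Haar measure, the result is $\sum_{i<j}a_{ij}\D V(E_{ij})\geq0$. Now \eqref{keyineq} forces $E_{ij}=e$ on every edge. Since the graph is connected, the configuration is a consensus. This proves the first property.

The single edge with unit weight belongs to $\F$, and for this graph $\bar V_T=V$. The two properties then say that $V$ is polar Morse.
\end{pf}

\subsection{Almost Global Stability of the Consensus Solution}

\noindent\textbf{Proof of Theorem \ref{main}:} Take $V$ from Lemma \ref{landscape}. Fix a graph in $\F$ and the gains.

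\emph{Every trajectory converges.} The flow \eqref{first} is an analytic gradient flow on a compact manifold. Its trajectories converge by the \L ojasiewicz inequality \cite{AMA}. For \eqref{second} we use the modified energy of Haraux and Jendoubi \cite{HJ}. Let $\zeta\in\g^n$ be the left-translated gradient of $V_T$, so that $\dot v=-k_P\zeta-k_Dv$. Since $\zeta$ is bounded, so is $v(t)$. Put
\[
\Phi=k_PV_T+\tfrac12|v|^2+\varepsilon\langle\zeta,v\rangle .
\]
Since $|\dot\zeta|\leq C|v|$, for small $\varepsilon>0$ we have
\[
\dot\Phi=-k_D|v|^2+\varepsilon\big(\langle\dot\zeta,v\rangle-k_P|\zeta|^2-k_D\langle\zeta,v\rangle\big)\leq-c(|v|+|\zeta|)^2 .
\]
Both $|\grad\Phi|$ and the speed of the trajectory in $G^n\times\g^n$ are at most $C(|v|+|\zeta|)$. Let $\Phi_\infty$ be the limit of $\Phi$ along the trajectory. Near an accumulation point, the \L ojasiewicz inequality gives $|\Phi-\Phi_\infty|^\theta\leq C|\grad\Phi|$ for some $\theta\in(0,1)$. There, the speed of a nonconstant trajectory is at most $-C\frac d{dt}(\Phi-\Phi_\infty)^{1-\theta}$. So the trajectory has finite length and converges to an equilibrium.

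\emph{Almost every limit is a consensus.} At any other equilibrium, $\Hess V_T$ has an eigenvalue $\lambda<0$. The linearization of \eqref{first} then has the positive eigenvalue $-k_P\lambda$. The linearization of \eqref{second} has as an eigenvalue the positive root of $s^2+k_Ds+k_P\lambda=0$.

By the centre-stable manifold theorem \cite{Shub}, such an equilibrium has an open neighborhood with the following property: the points whose forward orbits remain in it lie in a $C^1$ submanifold of positive codimension. Countably many of these neighborhoods cover all the non-consensus equilibria. A trajectory that converges to a non-consensus equilibrium therefore lies, at some integer time, in one of countably many null sets. The flow maps are diffeomorphisms, so the corresponding initial states form a null set.

\emph{Local stability.} At a consensus, $\Hess V_T=L\otimes\Hess_eV$, where $L$ is the graph Laplacian. This is positive semidefinite, and its kernel is tangent to the consensus set. Pass to the quotient by common left translations, in which the consensus equilibria become one point. The linearization of \eqref{first} there has the eigenvalues $-k_P\lambda$, where $\lambda$ runs over the positive eigenvalues of $\Hess V_T$. For \eqref{second}, the eigenvalues are $-k_D$ and the roots of $s^2+k_Ds+k_P\lambda=0$ for the same $\lambda$. All of these have negative real part, which gives local exponential stability.\hfill$\square$

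\subsection{The Necessity of Simple Connectivity}

The following argument is Markdahl's \cite{Mar}, written for an arbitrary potential. It also shows that, when $G$ is not simply connected, the potential in Corollary \ref{densecor} must depend on $\delta$.

\begin{thm}\label{converse}
If $G$ is not simply connected, every potential fails to give almost global consensus on all sufficiently long cycles with unit weights.
\end{thm}
\begin{pf}
Let $\rho$ be the injectivity radius and $b=\min\{V(u):|u|\geq\rho\}>0$. On the open set $\{V_T<b\}$, consecutive agents are joined by unique shortest geodesics. These form a loop whose free homotopy class is locally constant.

Place $n$ equally spaced agents on a noncontractible closed geodesic. Since $V(u)\leq C|u|^2$, their energy is $O(1/n)$. So for large $n$, the set of configurations with $V_T<b$ and a noncontractible loop is open and nonempty. As $V_T$ does not increase along \eqref{first}, a trajectory from this set stays in it, and so do its accumulation points. None of them is a consensus. For \eqref{second}, apply the same argument to the set where $k_PV_T+\frac12|v|^2<k_Pb$.
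\end{pf}

\begin{cor}
Let $G$ be a compact connected Lie group with no simple factor of type $E_8$. A potential that gives almost global consensus on every connected graph exists if and only if $G$ is simply connected.
\end{cor}

\section{Synchronization on Compact Lie Groups}

With natural velocities $\mathfrak w_i\in\g$, the synchronization protocol of \cite{SBM} is
\begin{equation}\label{sync}
v_i=\mathfrak w_i-k_P\sum_ja_{ij}\,\lgrad_{E_{ij}}V .
\end{equation}
We call a solution \textbf{phase locked} if all its errors $E_{ij}$ are constant. This means that the right velocities $\dot g_ig_i^{-1}$ agree. On a non-Abelian group, it differs from the agreement of left velocities considered in \cite{SBM}.

\begin{thm}\label{lock}
Assume (A) or (B), and let $V$ be the potential constructed for Theorem \ref{main}. Fix a graph in $\F$ with rational weights, and fix $\mathfrak w_1,\dots,\mathfrak w_n\in\g$. For every sufficiently large $k_P$, there are $\omega\in\g$ and $h_1,\dots,h_n\in G$, with $|h_i|=O(1/k_P)$, such that:
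\begin{enumerate}
\item the curves $g_i(t)=g\exp(t\omega)h_i$, for $g\in G$, form a locally exponentially stable family of phase locked solutions of \eqref{sync};
\item almost every solution of \eqref{sync} approaches one of them exponentially.
\end{enumerate}
\end{thm}
\begin{pf}
The system descends to $G^n/G$, which we equip with the quotient metric. After rescaling time, its vector field is $-\grad\bar V_T+\varepsilon W$. Here $\varepsilon=1/k_P$, and $W$ is the smooth field induced by the $\mathfrak w_i$. By Lemma \ref{landscape}, $\bar V_T$ has finitely many critical points $x_0,\dots,x_s$, all nondegenerate. The consensus class $x_0$ is the only local minimum.

For small $\varepsilon$, the implicit function theorem continues each $x_l$ to a hyperbolic equilibrium $x_l(\varepsilon)$ of the same index, at distance $O(\varepsilon)$. Choose diffeomorphisms $\Psi_\varepsilon$ that tend smoothly to the identity and send each $x_l$ to $x_l(\varepsilon)$. Let $Z_\varepsilon$ be the pullback of the vector field by $\Psi_\varepsilon$. Then $Z_\varepsilon+\grad\bar V_T$ vanishes at every $x_l$ and tends to zero in $C^1$. By nondegeneracy, $|\grad\bar V_T|\geq c\min_l\dist(\cdot,x_l)$. So for small $\varepsilon$,
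\[
|Z_\varepsilon+\grad\bar V_T|\leq\tfrac12|\grad\bar V_T|,\qquad\text{and hence}\qquad Z_\varepsilon\bar V_T\leq-\tfrac12|\grad\bar V_T|^2 .
\]
By LaSalle's principle, every trajectory of the reduced system converges to some $x_l(\varepsilon)$. For $l\neq0$ the stable manifold has positive codimension, so its preimage in $G^n$ is a null set. All other trajectories converge exponentially to the sink $x_0(\varepsilon)$.

Represent this sink by $(h_1,\dots,h_n)$ with $h_1=e$. The velocity $v_1$ in \eqref{sync} is a smooth function on $G^n/G$. Let $\omega$ be its value at the sink. The solutions lying over the sink are then the curves in the first statement.

Along a trajectory attracted to the sink, $v_1\to\omega$ and $g_1^{-1}g_i\to h_i$ exponentially. By bi-invariance, the curve $g_1(t)\exp(-t\omega)$ has speed $|v_1-\omega|$. So it converges exponentially to some $g\in G$, which proves the second statement.
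\end{pf}

\section{Conclusion and Future Work}

For compact connected groups without an $E_8$ factor, simple connectivity is exactly the condition under which one potential of the relative error gives almost global consensus on all connected graphs. On every compact connected group, one potential handles all connected graphs with minimum degree above any fixed positive fraction of their size. In both settings the same potential serves first and second-order agents. For rational weights and large gain, it also gives phase locking.

Two questions remain. The first is the case of all graphs on $E_8$. By Lemma \ref{extension}, it would suffice to find a quadratically contracting quotient $E_8/H$ with $H$ a simply connected proper closed subgroup. We have not found one, and we do not know whether $E_8$ is a true exception. The second question is quantitative. The constants in the constructions have not been computed, and the final choice of $V$ uses Baire's theorem. Explicit polynomial potentials, with convergence rates and bounds on the locking gain, would be needed for implementation.

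\end{document}
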